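\documentclass[envcountsect, envcountsame]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\vbl}{\ensuremath{{\rm vbl}}}
\newcommand{\E}{\ensuremath{\mathbb{E}}}
\newcommand{\Z}{\ensuremath{\mathbb{Z}}}
\newcommand{\F}{\ensuremath{\mathbb{F}}}

\begin{document}
\pagestyle{headings}
\title{Unsatisfiable $k$-CNF Formulas with $(1+o(1))2^k$ Clauses that
Pairwise Differ in $k^{1-o(1)}$ Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Unsatisfiable $k$-CNF Formulas with $(1+o(1))2^k$ Clauses}
\institute{}
\maketitle

\begin{abstract}
  An unsatisfiable $k$-CNF formula has at least $2^k$ clauses, and if
  it has exactly $2^k$, then two of them are on the same variables. We
  ask how different the clauses can be if the formula may be slightly
  larger.

  Following Scheder, let $m_\ell(k,d)$ be the largest $m$ such that a
  $(k,d)$-CSP is satisfiable whenever it has at most $m$ constraints
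  and any two of them share fewer than $\ell$ variables. CNF formulas
  are the case $d=2$. For fixed $d$, $k\to\infty$ and $\ell\le k$, we
  show that
  $$
  m_\ell(k,d)=(1+o(1))\,d^k \qquad\mbox{if}\qquad
  k-\ell=o\left(\frac{k}{\ln k\,\ln\ln k}\right).
  $$
  This range of $k-\ell$ is optimal up to the logarithmic factors: the
  asymptotic formula fails if $\ell\le(1/2-\gamma)k$ for a constant
  $\gamma>0$. We also show that for all $d$ and $r$ there is a
  $\delta>0$ such that $m_\ell(k,d)/d^k$ is at most a constant times
  the $r$-fold iterated logarithm of $k$, provided that
  $k-\ell\le\delta k$ and $k$ is large. Here the usual random
  construction gives $O(k)$.
\end{abstract}

\section{Introduction}

Which unsatisfiable $k$-CNF formulas are the smallest? A clause
excludes a $2^{-k}$ fraction of all assignments, so $2^k$ clauses are
needed, and the formula listing all sign patterns on $k$ variables has
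no more than that. Its clauses are as alike as they could be. We can
get some variety by taking a decision tree of depth $k$ with a new
variable at every node, and writing down one clause per leaf. This
again gives $2^k$ clauses, and most pairs of them have very few
variables in common. Sibling leaves, however, still use exactly the
same variables. No cleverer construction avoids this: in an
unsatisfiable $k$-CNF formula with $2^k$ clauses, every clause has such
a twin.

Now suppose we may spend one percent more clauses. Can we get rid of
the twins? Can we make any two clauses differ in ten variables, or in
$\sqrt{k}$? We show that for large $k$ we can, and that we can go
almost all the way to a constant fraction of the variables.

The size of unsatisfiable formulas with restricted overlaps was studied
by Scheder~\cite{Scheder08}, building on the work of Erd\H{o}s and
Lov\'asz~\cite{EL75} on hypergraph coloring. For variables with $d$
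values, and constraints that pairwise share fewer than $\ell$
variables, he proved that the number $m_\ell(k,d)$ of constraints up to
which satisfiability is guaranteed obeys
\begin{equation}
  \frac{1}{k}\left(\frac{d^k}{ed^{\ell-1}k}\right)^{1+\frac{1}{\ell-1}}
  \le m_\ell(k,d) <
  c\left(k^2\ell^{-1}\ln(d)\,d^k\right)^{1+\frac{1}{\ell-1}} \ .
  \label{eq-scheder}
\end{equation}
For $d=2$, the polynomial factors were improved for constant $\ell$
in~\cite{Scheder10}, and similar bounds were found independently by
Chandrasekaran, Goyal and Haeupler~\cite{CGH10}. These results are
aimed at small $\ell$, where the restriction is exponentially
expensive. They do not tell us when it stops being expensive. For fixed
$d$ and $\ell$ proportional to $k$, the left side of
(\ref{eq-scheder}) is below $d^k$, and the right side is of order
$kd^k$. The extra factor $k$ comes from choosing the literals at random
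and taking a union bound over all assignments. Putting such a random
formula at each leaf of a decision tree lowers the factor to
$O(k-\ell+1)$, but does not bring it close to $1$, even for $\ell=k$.

Geometrically, we want to cover $\{0,\dots,d-1\}^n$ by subcubes of
codimension $k$, almost without waste, such that no two subcubes are
even approximately parallel. Coverings by non-parallel subcubes also
arise from Erd\H{o}s covering systems~\cite{BBMST}, where the domain
sizes grow with the coordinate. Closest to our question is work of
Potapov~\cite{Potapov} on exact partitions of the Boolean cube into
subcubes of codimension $k$. He shows that every direction is used an
even number of times, and constructs partitions that use each direction
at most twice. We are not aware of earlier work on near-partitions
whose directions are far apart.

\subsection{Notation and Terminology}

We use the language of~\cite{Scheder08}. Variables take values in
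$\Z_d=\{0,\dots,d-1\}$, where $d\ge2$. A {\em constraint} is a set
$C=\{x_1\ne b_1,\dots,x_k\ne b_k\}$ of $k$ literals on distinct
variables, and $\vbl(C)=\{x_1,\dots,x_k\}$. An assignment $\alpha$
{\em violates} $C$ if $\alpha(x_i)=b_i$ for all $i$. A
{\em $(k,d)$-CSP} is a finite set $F$ of such constraints, and $\alpha$
{\em satisfies} $F$ if it violates none of them. If distinct
constraints of $F$ always share fewer than $\ell$ variables, $F$ is
{\em $\ell$-disjoint}. For $2\le\ell\le k$, the smallest unsatisfiable
$\ell$-disjoint $(k,d)$-CSP has, by definition, $m_\ell(k,d)+1$
constraints.

Since our $\ell$ is close to $k$, it is easier to count the variables
that are not shared. We call $F$ {\em $s$-separated} if
$|\vbl(C)\setminus\vbl(D)|\ge s$ for all distinct $C,D\in F$. As all
constraints have the same size, this condition is symmetric in $C$ and
$D$. It is the same as being $\ell$-disjoint for
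$$
s=k-\ell+1 \ .
$$
The {\em weight} of a $(k,d)$-CSP $F$ is $\mu(F):=|F|\,d^{-k}$, the
expected number of constraints violated by a uniformly random
assignment. We write $\sigma(F)$ for the probability that such an
assignment satisfies $F$. By the union bound,
\begin{equation}
  \mu(F)+\sigma(F)\ge1 \ .
  \label{eq-union}
\end{equation}
Suppressing $d$, we let $\mu_s(k)$ be the least weight of an
unsatisfiable $s$-separated $(k,d)$-CSP, or $\infty$ if there is none.
Thus $m_\ell(k,d)+1=\mu_s(k)\,d^k$.

Finally, let $L_0(s):=s$ and $L_{r+1}(s):=\max\{1,\ln L_r(s)\}$ be the
iterated logarithms, and let $\log^* s$ be the least $r$ with
$L_r(s)=1$.

\subsection{Results}

The main result determines $m_\ell(k,d)$ asymptotically when $k-\ell$
is slightly sublinear.

\begin{theorem}
  For every $d\ge2$ there is a constant $c>0$ with the following
  property. Let $k\ge16$ and $2\le\ell\le k$, and put
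  $$
  \varepsilon:=\frac{(k-\ell+1)\,\ln k\,\ln\ln k}{k} \ .
  $$
  If $\varepsilon\le1/c$, then
  $$
  d^k\le m_\ell(k,d)<(1+c\varepsilon)\,d^k \ .
  $$
  \label{thm-main}
\end{theorem}

For example, there are unsatisfiable $k$-CNF formulas with
$(1+o(1))2^k$ clauses in which each clause has at least $k/\ln^2k$
variables outside any other given clause. We cannot replace $k/\ln^2 k$
by $0.51k$:

\begin{theorem}
  If $d\ge2$ and $2\le\ell\le k/2$, then
  $$
  m_\ell(k,d)+1>\left(\frac43-\frac{2\ell}{3k}\right)d^k \ .
  $$
  \label{thm-lower}
\end{theorem}

So the largest separation that comes at asymptotically no cost is
$k^{1-o(1)}$, and we know it up to a factor of roughly
$\ln k\ln\ln k$. The third result goes beyond the range of
Theorem~\ref{thm-main}, and is also needed in its proof.

\begin{theorem}
  For every $d\ge2$ there is a constant $c_0>0$ such that for all
  integers $r\ge0$, $s\ge1$ and $k\ge c_02^rs$,
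  $$
  \mu_s(k)\le c_0L_r(s) \ , \qquad\mbox{and hence}\qquad
  m_{k-s+1}(k,d)<c_0L_r(s)\,d^k \ .
  $$
  \label{thm-iterated}
\end{theorem}

Thus, for fixed $d$, the factor $k$ in the upper bound of
(\ref{eq-scheder}) can be replaced by any fixed iterated logarithm of
$k$ when $s/k$ is a small enough constant. Taking $r=\log^*s$, it can
be replaced by a constant when $s\le k/(c_02^{\log^*k})$.

\section{A Lower Bound}

We begin with the lower bound in Theorem~\ref{thm-main}. This is the
classical roots-of-unity argument for exact covers; for $d=2$
see~\cite[Proposition~5]{Potapov}.

\begin{lemma}
  If $2\le\ell\le k$, then $m_\ell(k,d)\ge d^k$.
  \label{lemma-twins}
\end{lemma}

\begin{proof}
  Suppose $F$ is unsatisfiable and $\ell$-disjoint, and $|F|\le d^k$.
  Then every assignment violates exactly one constraint. Fix $C\in F$,
  let $\omega=e^{2\pi i/d}$, and put
  $\chi(\alpha):=\prod_{x\in\vbl(C)}\omega^{\alpha(x)}$. The sum of
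  $\chi$ over all assignments is $0$. So is its sum over the
  assignments violating any $D\in F\setminus\{C\}$, because some
  variable of $C$ does not occur in $D$. Hence its sum over the
  assignments violating $C$ is $0$, too. But there $\chi$ is a nonzero
  constant. \qed
\end{proof}

For Theorem~\ref{thm-lower} we need a constant fraction of waste. The
idea is to take an assignment violating just one constraint, and to
change two variables of that constraint. If overlaps are small, the
result often violates two constraints. The pair count below is the one
that bounds the Stanley depth of the maximal ideal from above;
compare~\cite{BHKTY}.

\medskip\noindent
\textbf{Proof of Theorem~\ref{thm-lower}.}
Let $F$ be an unsatisfiable $\ell$-disjoint $(k,d)$-CSP of weight
$1+\eta$. Let $f(\alpha)\ge1$ be the number of constraints violated by
$\alpha$, and let $B$ be the set of assignments with $f(\alpha)\ge2$.
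Since $\E[f-1]=\eta$,
\begin{equation}
  \Pr[B]\le\eta \qquad\mbox{and}\qquad
  \E[f\,\mathbf{1}_B]=\eta+\Pr[B]\le2\eta \ .
  \label{eq-waste}
\end{equation}
For every $\alpha$ choose a violated constraint $C(\alpha)$, and let
$S(\alpha):=\vbl(C(\alpha))$. Write $\alpha\pm x$ for the assignment
obtained by adding $\pm1$ to the value of $x$, modulo $d$.

Fix $\alpha\notin B$ and $x\in S(\alpha)$. The assignment $\alpha+x$
does not violate $C(\alpha)$, so $C(\alpha+x)\ne C(\alpha)$. Moreover
$x\in S(\alpha+x)$, since otherwise $\alpha$ would violate
$C(\alpha+x)$ as well. Define a directed graph on $S(\alpha)$ by
drawing an arc $x\to y$ whenever $y\notin S(\alpha+x)$. It has no
loops, and all out-degrees are at least $k-\ell+1$. The number of
ordered pairs $(x,y)$ with both $x\to y$ and $y\to x$ is therefore at
least
$$
2\left(k(k-\ell+1)-\binom{k}{2}\right)=\gamma k^2 \ ,
\qquad\mbox{where } \gamma:=\frac{k-2\ell+3}{k}\in(0,1) \ .
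$$
For such a pair, call $(\alpha,x,y)$ a {\em collision at}
$\beta:=\alpha+x+y$. The assignment $\beta$ violates both
$C(\alpha+x)$ and $C(\alpha+y)$. These are different, as $x$ occurs in
the first but not in the second. Hence $\beta\in B$.

How many collisions can there be at a given $\beta$? The variable $x$
occurs in a constraint violated by $\beta$, which leaves at most
$kf(\beta)$ choices. Given $x$, the variable $y$ lies in
$S(\alpha+y)=S(\beta-x)$, which leaves $k$ choices. Then $\alpha$ is
determined. Counting collisions in both ways and using
(\ref{eq-waste}), we get
$$
(1-\eta)\,\gamma k^2\le k^2\,\E[f\,\mathbf{1}_B]\le2\eta k^2 \ .
$$
Thus $\eta\ge\gamma/(2+\gamma)>\frac13(1-2\ell/k)$. $\hfill\Box$

\section{The Upper Bound}

The construction has two parts. First we show how to turn a CSP with
few variables and few solutions into an unsatisfiable one. Applied
repeatedly to random CSPs, this gives Theorem~\ref{thm-iterated}. A
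random CSP of weight $1$ is of no use for Theorem~\ref{thm-main},
though, because it leaves about a $1/e$ fraction of the assignments
uncovered. In the second part we therefore build a separated CSP in
which almost every assignment violates exactly one constraint. The
violated constraint will correspond to the solution of a square linear
system over a large finite field.

\subsection{Removing the Last Solutions}

\begin{lemma}
  If $k\ge s$, then $\mu_s(k+1)\le\mu_s(k)$.
  \label{lemma-monotone}
\end{lemma}

\begin{proof}
  Take variable-disjoint copies $F_0,\dots,F_{d-1}$ of an unsatisfiable
  $s$-separated $(k,d)$-CSP and a new variable $x$. Add the literal
  $x\ne v$ to all constraints of $F_v$. The union is unsatisfiable and
  has the same weight as $F_0$. It is $s$-separated, since constraints
  from different copies share only $x$. \qed
\end{proof}

The next lemma uses several copies of a CSP $G$ at once. An assignment
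that escapes their product must satisfy one of the copies. We can
describe this event completely with half of the literals of a
constraint, and use the other half to keep the constraints separated.
Covering most of a product space and treating the remainder recursively
is a known device for covering codes~\cite{CEK02,KSV03}.

\begin{lemma}
  Let $A\ge1$ and $j\ge s$ be integers with $\mu_s(Aj)<\infty$, and let
  $G$ be an $s$-separated $(j,d)$-CSP with at most $Aj$ variables. Then
  $$
  \mu_s(2Aj)\le\mu(G)^{2A}+2A\,\sigma(G)\,\mu_s(Aj) \ .
  $$
  \label{lemma-patch}
\end{lemma}

\begin{proof}
  Take copies $G_1,\dots,G_{2A}$ of $G$ on disjoint sets
  $V_1,\dots,V_{2A}$ of exactly $Aj$ variables each, some of which may
  be unused. For every $i$ and every assignment $\beta$ to $V_i$ that
  satisfies $G_i$, let $F_{i,\beta}$ be an unsatisfiable $s$-separated
  $(Aj,d)$-CSP of weight $\mu_s(Aj)$, on new variables of its own. Let
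  $F$ consist of the constraints
  \begin{enumerate}
  \item[(a)] $C_1\cup\dots\cup C_{2A}$, for all
    $C_1\in G_1,\dots,C_{2A}\in G_{2A}$;
  \item[(b)] $\{x\ne\beta(x) \mid x\in V_i\}\cup D$, for all such pairs
    $(i,\beta)$ and all $D\in F_{i,\beta}$.
  \end{enumerate}
  Each of them has $2Aj$ literals. An assignment that satisfies none of
  the $G_i$ violates a constraint of type (a). An assignment whose
  restriction $\beta$ to $V_i$ satisfies $G_i$ violates some
  $D\in F_{i,\beta}$, and so a constraint of type (b). Hence $F$ is
  unsatisfiable.

  Two constraints of type (a) differ in some $G_i$, and are separated
  there. Two of type (b) with the same $(i,\beta)$ are separated in
  $F_{i,\beta}$. In every other pair, one constraint contains $Aj\ge s$
  variables of some $F_{i,\beta}$ that the other does not use. Thus $F$
  is $s$-separated.

  Type (a) has total weight $\mu(G)^{2A}$. There are
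  $2A\,\sigma(G)\,d^{Aj}$ pairs $(i,\beta)$, and each contributes
  weight $d^{-Aj}\mu_s(Aj)$. \qed
\end{proof}

Our first supply of CSPs $G$ is the random construction
of~\cite{Scheder08}, stopped early.

\begin{lemma}
  Let $A=16d^2$, and let $j\ge As$ and $1\le T\le j^3$ be integers.
  There is an $s$-separated $(j,d)$-CSP $G$ with at most $Aj$
  variables, $\mu(G)=T$ and $\sigma(G)<e^{-T}$.
  \label{lemma-random}
\end{lemma}

\begin{proof}
  A word in $\{1,\dots,A\}^j$ is at Hamming distance less than $s$ from
  at most $2^jA^s$ words. Since $s\le j/2$ and $j\ge64$, we can
  greedily pick $A^{j-s}2^{-j}\ge(2d)^j\ge Td^j$ words at pairwise
  distance at least $s$. Keep $Td^j$ of them. Turn each word $a$ into
  the constraint $\{x_{t,a_t}\ne b_t \mid 1\le t\le j\}$, with all
  values $b_t$ of all constraints independent and uniform. The result
  is $s$-separated, and the expectation of $\sigma(G)$ is
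  $(1-d^{-j})^{Td^j}<e^{-T}$. \qed
\end{proof}

\noindent
\textbf{Proof of Theorem~\ref{thm-iterated}.}
Let $A=16d^2$. Lemma~\ref{lemma-random} with $j=As$ and $T=Ajd$ gives a
CSP with $\sigma(G)<d^{-Aj}$. It has at most $Aj$ variables, so it is
unsatisfiable, and $\mu_s(As)\le A^3s$. Put $W_r:=\mu_s(2^rA^2s)$. By
Lemma~\ref{lemma-monotone}, $1\le W_r\le A^3s$ for all $r\ge0$.

Now take $j=2^rAs$ and $T=\lceil\ln(2AW_r)\rceil$. As $2AW_r\le j^5$,
we have $T\le j^3$. Lemmas~\ref{lemma-random} and~\ref{lemma-patch}
give
\begin{equation}
  W_{r+1}\le T^{2A}+2Ae^{-T}W_r\le(T+1)^{2A}\le(\ln W_r+2A)^{2A} \ .
  \label{eq-recursion}
\end{equation}
Fix a constant $B>0$ with $B\ge2A(\ln(B+2A)+1)$, and abbreviate
$L_r=L_r(s)$. We claim that $\ln W_r\le BL_{r+1}$. For $r=0$ we have
$\ln W_0\le3\ln A+\ln s\le BL_1$. If the claim holds for $r$, then
(\ref{eq-recursion}) yields
\begin{equation}
  W_{r+1}\le\bigl((B+2A)L_{r+1}\bigr)^{2A} \ ,
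  \label{eq-step}
\end{equation}
and taking logarithms gives
$\ln W_{r+1}\le2A(\ln(B+2A)+1)L_{r+2}\le BL_{r+2}$.

Hence (\ref{eq-step}) holds for all $r$. Since
$(\ln t)^{2A}\le(2A)!\,t$ for $t\ge1$, it implies
$W_{r+1}\le(B+2A)^{2A}(2A)!\,L_r$. By Lemma~\ref{lemma-monotone}, the
same bound holds for $\mu_s(k)$ whenever $k\ge2^{r+1}A^2s$.
$\hfill\Box$

\subsection{Violating Almost Exactly One Constraint}

We start with separation $1$. A {\em cell} of length $w\ge2$ has $dw$
variables $y_{t,v}$, where $t\in\Z_w$ and $v\in\Z_d$. For each cyclic
word $b=(b_t)_{t\in\Z_w}$ over $\Z_d$, it has the constraint
$$
K(b):=\{y_{t,b_t}\ne b_{t+1} \mid t\in\Z_w\} \ .
$$
The set $\vbl(K(b))$ determines $b$, so a cell is a $1$-separated
$(w,d)$-CSP of weight $1$. As in a decision tree, the value of each
variable selects the next variable, but now there is no last one. This
use of cycles in a wrapped layered graph, and the coalescence argument
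below, are taken from Benjamini, Schramm and Wilson~\cite{BSW05}, who
use them to build Boolean functions in which every bit is unlikely to
be read.

\begin{lemma}
  A uniformly random assignment satisfies a cell of length $w$ with
  probability at most $de^{-w/d}$.
  \label{lemma-cell}
\end{lemma}

\begin{proof}
  A random assignment $\alpha$ defines independent uniform maps
  $\varphi_t:\Z_d\to\Z_d$ by $\varphi_t(v):=\alpha(y_{t,v})$. Let
  $\Phi:=\varphi_{w-1}\circ\dots\circ\varphi_0$. As long as the
  trajectories of $0$ and $v\ne0$ are apart, they merge in the next
  step with probability $1/d$. So
  $\Pr[\Phi(v)\ne\Phi(0)]=(1-1/d)^w$, and $\Phi$ is constant with
  probability at least $1-de^{-w/d}$. A constant map has a fixed point
  $b_0$. Its trajectory is a cyclic word $b$ with
  $\varphi_t(b_t)=b_{t+1}$ for all $t$, and $\alpha$ violates $K(b)$.
  \qed
\end{proof}

Together with Lemma~\ref{lemma-patch} and Theorem~\ref{thm-iterated},
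this already settles the case $\ell=k$. For large separation, changing
a single value must typically lead to a violated constraint on quite
different variables. To achieve this, we arrange many cells in groups
of $q$. A constraint will use all cells but one from each group, and
the omitted cells will encode a checksum of the words in the others.
The difficulty is that this description is circular: the checksum must
not depend on the omitted cells, but which cells are omitted depends on
the checksum. We resolve it by giving cell $a$ of group $i$ the
coefficient $z_i-a$, where $z_i\in\F_q$ is an unknown. For every value
of $z_i$, exactly one coefficient in the group vanishes, and the
checksum condition is a linear system in the $z_i$.

\begin{lemma}
  Let $q$ be a prime power, and let $M\ge1$ and $w\ge2$ be integers.
  Put $j:=M(q-1)w$ and $n:=Mqdw$. For an integer $1\le s\le n/2$, let
  $$
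  \eta:=\frac{1}{q-1}+Mqd\,e^{-w/d}
  +\left(\frac{en}{2s}\right)^{2s}q^{-M} \ .
  $$
  There is an $s$-separated $(j,d)$-CSP $G$ with at most $n$ variables,
  $\mu(G)\le1+2\eta$ and $\sigma(G)\le2\eta$.
  \label{lemma-block}
\end{lemma}

\begin{proof}
  Take $Mq$ variable-disjoint cells of length $w$, indexed by the pairs
  $(i,a)$ with $1\le i\le M$ and $a\in\F_q$. Together they have $n$
  variables. Write $K_{i,a}(\cdot)$ for the constraints of cell
  $(i,a)$.

  A {\em candidate} is a pair $(z,\mathbf{b})$, where $z\in\F_q^M$ and
  $\mathbf{b}$ specifies a cyclic word $b^{i,a}$ for every cell $(i,a)$
  with $a\ne z_i$. We identify it with the constraint
  $$
  \bigcup_{i=1}^M\ \bigcup_{a\ne z_i}K_{i,a}(b^{i,a}) \ ,
  $$
  which has $j$ literals. Its set of variables tells us which cells are
  omitted and which words are used, so distinct candidates have
  distinct sets of variables. There are $q^Md^j$ candidates.

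  For every cell $(i,a)$ and every cyclic word $b$, choose a vector
  $h_{i,a}(b)\in\F_q^M$, independently and uniformly at random. The
  {\em checksum} of a candidate is
  $$
  H(z,\mathbf{b}):=\sum_{i=1}^M\ \sum_{a\ne z_i}
  (z_i-a)\,h_{i,a}(b^{i,a}) \ .
  $$
  Let $G_0$ be the set of candidates with checksum $0$. Call two
  distinct candidates $C,D$ {\em close} if
  $|\vbl(C)\setminus\vbl(D)|<s$. Let $G$ consist of those members of
  $G_0$ that are not close to any other member of $G_0$. Then $G$ is
  $s$-separated. We estimate three expectations.

  {\em The weight of $G_0$.} Each checksum is uniform in $\F_q^M$, so
  $\E[\mu(G_0)]=q^Md^j\cdot q^{-M}\cdot d^{-j}=1$.

  {\em The weight we delete.} A checksum involves exactly $M(q-1)$ of
  the random vectors, all with nonzero coefficients, and the indices of
  these vectors determine the candidate. Hence, of two distinct
  candidates, the second involves a vector that the first does not. It
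  follows that their checksums are independent. If two candidates are
  close, the symmetric difference of their sets of variables has size
  less than $2s$. So each candidate is close to at most
  $\sum_{t\le2s}\binom{n}{t}\le(en/(2s))^{2s}$ others, and
  \begin{equation}
    \E[\mu(G_0\setminus G)]\le\left(\frac{en}{2s}\right)^{2s}q^{-M} \ .
    \label{eq-deleted}
  \end{equation}

  {\em The solutions of $G_0$.} By Lemma~\ref{lemma-cell}, all but an
  $Mqd\,e^{-w/d}$ fraction of the assignments violate a constraint in
  every cell. Fix such an assignment $\alpha$, and for each of the $Mq$
  cells fix a word $b^{i,a}$ such that $\alpha$ violates
  $K_{i,a}(b^{i,a})$. These choices do not depend on the random
  vectors. For $z\in\F_q^M$, let $\mathbf{b}_z$ consist of the words
  $b^{i,a}$ with $a\ne z_i$. Then $\alpha$ violates all $q^M$
  candidates $(z,\mathbf{b}_z)$. Adding the terms with $a=z_i$ to the
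  checksum changes nothing, as their coefficients are $0$. Therefore
  $$
  H(z,\mathbf{b}_z)=\sum_{i=1}^Mz_iu_i-g \ ,
  $$
  where
  $$
  u_i:=\sum_{a\in\F_q}h_{i,a}(b^{i,a}) \qquad\mbox{and}\qquad
  g:=\sum_{i=1}^M\sum_{a\in\F_q}a\,h_{i,a}(b^{i,a})
  $$
  do not depend on $z$. The vectors $u_1,\dots,u_M$ are independent and
  uniform in $\F_q^M$. They fail to form a basis with probability at
  most $\sum_{i=1}^Mq^{i-1-M}<1/(q-1)$. If they do form a basis, then
  $H(z,\mathbf{b}_z)=0$ for some $z$, and $\alpha$ violates a
  constraint of $G_0$. Averaging over $\alpha$, we obtain
  \begin{equation}
    \E[\sigma(G_0)]\le\frac{1}{q-1}+Mqd\,e^{-w/d} \ .
    \label{eq-uncovered}
  \end{equation}

  Since $\sigma(G)\le\sigma(G_0)+\mu(G_0\setminus G)$, the bounds
  (\ref{eq-deleted}) and (\ref{eq-uncovered}) give
  $\E[\sigma(G)]\le\eta$. Also $\E[\mu(G)]\le1$. Hence for some choice
  of the vectors,
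  $$
  \mu(G)+2\sigma(G)\le1+2\eta \ .
  $$
  This gives $\mu(G)\le1+2\eta$ at once, and $\sigma(G)\le2\eta$ by
  (\ref{eq-union}). \qed
\end{proof}

\noindent
\textbf{Proof of Theorem~\ref{thm-main}.}
The lower bound is Lemma~\ref{lemma-twins}. For the upper bound, let
$s=k-\ell+1$, and let $c$ be sufficiently large in terms of $d$. We
have $\ln\ln k\ge1$, so the assumption $\varepsilon\le1/c$ implies
$k\ge cs\ln k$. In particular $k$ is large. Put
$$
w:=\lceil2d\ln k\rceil \ , \qquad M:=\lceil7s\ln\ln k\rceil \ ,
$$
and let $q$ be the largest power of $2$ not exceeding $k/(4dMw)$. Since
$Mw\le24d\,\varepsilon k$, this quotient is at least
$1/(96d^2\varepsilon)$. Hence
\begin{equation}
  q\ge4 \qquad\mbox{and}\qquad \frac1q<192\,d^2\varepsilon \ .
  \label{eq-q}
\end{equation}
The numbers $j=M(q-1)w$ and $n=Mqdw$ satisfy
\begin{equation}
  \frac k8<n\le\frac k4 \ , \qquad n\le2dj\le\frac k2 \ , \qquad
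  2s\le j\le n \ .
  \label{eq-sizes}
\end{equation}

We check that $\eta\le4/q$ in Lemma~\ref{lemma-block}. The first term
of $\eta$ is at most $2/q$. The second is at most
$k\cdot k^{-2}\le1/q$. For the third, (\ref{eq-q}) gives, for large
$k$,
$$
\frac ks=\frac{\ln k\,\ln\ln k}{\varepsilon}
<192\,d^2q\,\ln k\,\ln\ln k\le q\ln^2k \ .
$$
Thus $\ln(k/s)\le\ln q+2\ln\ln k\le3\ln q\,\ln\ln k$, and
$$
\left(\frac{en}{2s}\right)^{2s}\le\left(\frac ks\right)^{2s}
\le q^{6s\ln\ln k}\le q^{M-1} \ .
$$
So the third term is at most $1/q$. We obtain an $s$-separated
$(j,d)$-CSP $G$ with at most $2dj$ variables, $\mu(G)\le1+8/q$ and
$\sigma(G)\le8/q$.

It remains to remove the solutions of $G$. For large $k$ we have
$2^{\log^*s}\le2^{\log^*k}\le\ln k$. If $c\ge8c_0$, then
(\ref{eq-sizes}) gives
$$
2dj>\frac k8\ge c_0\,s\ln k\ge c_02^{\log^*s}s \ ,
$$
so $\mu_s(2dj)\le c_0$ by Theorem~\ref{thm-iterated} with
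$r=\log^*s$. Lemma~\ref{lemma-monotone} and Lemma~\ref{lemma-patch}
with $A=2d$ now yield
$$
\mu_s(k)\le\mu_s(4dj)\le\left(1+\frac8q\right)^{4d}+\frac{32\,dc_0}{q}
\le1+\frac{c_1}{q} \ ,
$$
where $c_1$ depends only on $d$, and not on $c$. By (\ref{eq-q}), this
is at most $1+c\varepsilon$ once $c\ge192\,d^2c_1$. Since
$m_\ell(k,d)=\mu_s(k)\,d^k-1$, the theorem follows. $\hfill\Box$

\section{Conclusions and Open Problems}

For fixed $d$, requiring any two constraints to differ in $s$ variables
costs asymptotically nothing if $s=o(k/(\ln k\ln\ln k))$, and costs a
factor bounded away from $1$ if $s\ge(1/2+\gamma)k$ for a constant
$\gamma>0$. We have not closed the gap between these ranges. Is it true
that $\mu_s(k)\to1$ exactly when $s=o(k)$? Both directions are open. In
our construction, the factor $\ln k$ is the length a cell needs so that
most assignments satisfy none of the cells, and the factor $\ln\ln k$
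comes from counting close candidates.

Theorem~\ref{thm-iterated} narrowly misses a constant bound for linear
separation. Is $m_{\lceil\lambda k\rceil}(k,d)=O(d^k)$ for some
constant $\lambda<1$? For small $\lambda$ we cannot even improve on the
factor $k$ in (\ref{eq-scheder}), because two constraints of type (a)
in Lemma~\ref{lemma-patch} may agree in all factors but one.

Finally, our constants depend on $d$, and Lemma~\ref{lemma-cell} says
nothing unless $w$ is larger than $d$. How fast must $k$ grow with $d$
to have $m_k(k,d)=(1+o(1))\,d^k$?

\begin{thebibliography}{10}

\bibitem{BBMST}
Balister, P., Bollob\'as, B., Morris, R., Sahasrabudhe, J., Tiba, M.:
Erd\H{o}s covering systems. arXiv:2211.01417

\bibitem{BSW05}
Benjamini, I., Schramm, O., Wilson, D.B.: Balanced Boolean functions
that can be evaluated so that every input bit is unlikely to be read.
In: Proc.\ STOC 2005. arXiv:math/0410282

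\bibitem{BHKTY}
Bir\'o, C., Howard, D.M., Keller, M.T., Trotter, W.T., Young, S.J.:
Interval partitions and Stanley depth. J.\ Combin.\ Theory Ser.\ A
\textbf{117} (2010) 475--482

\bibitem{CGH10}
Chandrasekaran, K., Goyal, N., Haeupler, B.: Satisfiability thresholds
for $k$-CNF formula with bounded variable intersections.
arXiv:1006.3030 (2010)

\bibitem{CEK02}
Cooper, J.N., Ellis, R.B., Kahng, A.B.: Asymmetric binary covering
codes. J.\ Combin.\ Theory Ser.\ A \textbf{100} (2002) 232--249

\bibitem{EL75}
Erd\H{o}s, P., Lov\'asz, L.: Problems and results on 3-chromatic
hypergraphs and some related questions. In: Infinite and Finite Sets,
Vol.\ II. North-Holland (1975) 609--627

\bibitem{KSV03}
Krivelevich, M., Sudakov, B., Vu, V.H.: Covering codes with improved
density. IEEE Trans.\ Inform.\ Theory \textbf{49} (2003) 1812--1815

\bibitem{Potapov}
Potapov, V.N.: Splitting of hypercube into $k$-faces and DP-colorings
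of hypergraphs. arXiv:1905.04461 (2019)

\bibitem{Scheder08}
Scheder, D.: Satisfiability of almost disjoint CNF formulas.
arXiv:0807.1282 (2008)

\bibitem{Scheder10}
Scheder, D.: Unsatisfiable linear CNF formulas are large and complex.
In: Proc.\ STACS 2010, 621--632. arXiv:0905.1587

\end{thebibliography}

\end{document}
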